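\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\id}{\mathfrak{I}}
\newcommand{\vp}{\varphi}
\newcommand{\sigh}{\widehat{\Sigma}}
\newcommand{\lp}{L^2(\mathbb{P})}
\newcommand{\Plo}{\underline{\Psi}}
\newcommand{\Pup}{\overline{\Psi}}
\newcommand{\Rk}{R_{\Sigma,\ell,s}}
\newcommand{\Rp}{R_{\Sigma_m,\ell,s}}
\newcommand{\Rn}{R_{\widehat{\Sigma}_m,\ell,s}}
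\newcommand{\hs}[1]{\lVert #1\rVert_{\mathcal{L}^2}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathcal{L}^1}}
\newcommand{\on}[1]{\lVert #1\rVert_{\mathcal{L}^\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Random Feature Kernel PCA in Strong Norms:\\ Matching Upper and Lower Bounds for Every Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sriperumbudur and Sterge compared kernel PCA with its random feature approximation on a scale of reconstruction errors that runs from the $L^2$ norm ($s=0$) to the RKHS norm ($s=1$). Their bounds for random features stop at $s=0$. We determine the error on the remaining range $0<s\le1$, up to constants, for every feature distribution. It is the error of exact kernel PCA plus an explicit integral of truncated ridge leverage scores. At $s=1$ this holds for every decay of the eigenvalues, and for $s<1$ under a regularity condition on their tail. We deduce a lower bound that no choice of i.i.d.\ features can beat, and show that it is attained: with $\ell$ components and $m\ge\ell$ features, the best possible error at $s=1$ has order $\sum_{i>\ell}\lambda_i+\frac1m\sum_{i\le\ell}i\lambda_i$. Random Fourier features turn out to be optimal for the Gaussian kernel, and as bad as bounded features can be for Mat\'ern kernels. The proofs rest on a dimension-free, two-sided additivity theorem for fractional powers of sums of independent positive operators. It also gives the order of the Bures--Wasserstein error of a sample covariance operator assuming only a second moment.
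\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}

Kernel principal component analysis (KPCA) \citep{SSM98} maps a random variable $X\sim\Pb$ into a reproducing kernel Hilbert space (RKHS) $\Hk$ with kernel $k$, and keeps its coordinates along the top $\ell$ eigenfunctions of the covariance operator $\Sigma$. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Sigma$, the mean squared error of this summary in the norm of $\Hk$ is $\sum_{i>\ell}\lambda_i$. The empirical version (EKPCA) takes $O(n^2\ell)$ operations on $n$ observations. When
\begin{equation}\label{eq:rep}
k(x,y)=\int_\Theta\vp(x,\theta)\vp(y,\theta)\,d\Lambda(\theta)
\end{equation}
for a probability measure $\Lambda$, one may instead draw $\theta_1,\dots,\theta_m$ independently from $\Lambda$ \citep{RR07} and apply linear PCA to
\[
\Phi_m(X)=m^{-1/2}\big(\vp(X,\theta_1),\dots,\vp(X,\theta_m)\big)^\top .
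\]
The population and empirical forms of this method are called RF-KPCA and RF-EKPCA. The latter takes $O(m^2n)$ operations, so its value depends on how large $m$ has to be.

\citet{SS22} introduced reconstruction errors indexed by $s\le 1$ in which these methods can be compared. The error of KPCA is $\Rk=\sum_{i>\ell}\lambda_i^{2-s}$. The value $s=0$ corresponds to the norm of $\lp$, and $s=1$ to the usual error in the norm of $\Hk$. For $s=0$ they proved that bounded random features add at most $O(1/m)$, so that $m\gtrsim1/R_{\Sigma,\ell,0}$ features suffice, and they also treated $-2\le s<0$. They left open whether their requirements on $m$ are sharp (their Section 4.3). They also noted that their bounds for random features do not reach $0<s\le1$, which they regard as the more interesting range (their Section 4.4). This paper finds the necessary and sufficient number of features on that range.

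\subsection{Contributions}
Let $\xi\in\lp$ be the centered feature $\vp(\cdot,\theta)$, let $T=\E[\xi\otimes\xi]$, and let $L_t=\ip{\xi}{(T+t)^{-1}\xi}$ be the ridge leverage score of $\xi$.

\noindent\emph{(i)} In Section~\ref{sec:exact} we show that the expected error of RF-KPCA has order
\begin{equation}\label{eq:psi}
\Rk+\Psi_{m,s},\qquad\text{where}\quad \Psi_{m,s}:=\frac sm\int_0^\infty\E\big[(L_t\wedge m)^2\big]\,t^{1-s}\,dt
\end{equation}
(Theorem~\ref{thm:main}). The bounds are non-asymptotic, lose no logarithm, and hold separately for each kernel, data distribution and feature distribution. For bounded features they also hold in probability, and for RF-EKPCA.

\noindent\emph{(ii)} In Section~\ref{sec:extreme} we minimize \eqref{eq:psi}, up to a constant, over all representations \eqref{eq:rep} of a given kernel (Theorem~\ref{thm:extreme}). The resulting lower bound applies to all i.i.d.\ features, including those designed with full knowledge of $\Pb$. For polynomially decaying eigenvalues, outside one critical exponent, any given family of features can be reweighted to attain it (Corollary~\ref{cor:poly}).

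\noindent\emph{(iii)} In Section~\ref{sec:fourier} we evaluate \eqref{eq:psi} for random Fourier features (Theorem~\ref{thm:fourier}). For Mat\'ern kernels, where $\lambda_i\asymp i^{-\alpha}$, the rule $m\asymp1/\Rk$ remains correct for $s<1-1/\alpha$ and for no larger $s$. Take the Laplace kernel on an interval and $s=1$. The rule would predict $\ell$ features. Fourier features need $\ell^2$, and the best i.i.d.\ features need $\ell\log\ell$.

Behind these results is Theorem~\ref{thm:add}. If $S$ is a sum of independent positive operators $Y_i$ and $\frac12\le p<1$, then, with absolute constants,
\[
\E\hs{S^p-(\E S)^p}^2\asymp\sum_i\E\hs{\E[S\,|\,Y_i]^p-(\E S)^p}^2 .
\]
At $p=1$ this is the additivity of the variance. It reduces a question about $m$ features to a question about one.

\subsection{Related work}
Upper bounds for PCA with random features were given by \citet{LP14} for the Gram matrix, by \citet{U18} for an excess risk at fixed $\ell$, and by \citet{SS22}. \citet{SS22b} bound the error of Nystr\"om KPCA in the norm of $\Hk$, but compare it with random features only in $\lp$.

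At $s=1$ the error is equivalent to a squared Bures--Wasserstein distance, and the closest result we know of is Theorem 1 of \citet{G24}. For random neural features with $\lambda_i\lesssim i^{-\alpha}$, they bound this squared distance between the exact and approximate integral operators by $m^{-(\alpha-1)/(4\alpha-2)}$, and suggest that the exponent might be doubled. Theorem~\ref{thm:main}(i) gives its order for each feature distribution. When $\lambda_i\asymp i^{-\alpha}$ and the features are bounded, the exponent lies between $1-1/\alpha$ and $1\wedge(\alpha-1)$. Two-sided dimension-free bounds for sample covariances are known in the operator norm for Gaussian vectors \citep{KL17}.

Lower bounds on the number of features are known for other tasks, such as approximating the unit ball of $\Hk$ \citep{B17} and spectral approximation of Gaussian Gram matrices \citep{A17}. Both papers work with leverage scores at a single scale $t$. We borrow from the second the use of windowed waves to bound leverage scores from below. \citet{B23} uses an integral of squared leverage scores over $t$ in an upper bound for estimating the von Neumann entropy.

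Theorem~\ref{thm:add} is related to the subadditivity of matrix entropies \citep{CT14}. That inequality is one-sided, and each of its terms still involves all the summands. Our proof uses the variational form of the Bures metric \citep{BC94}. It also splits each summand into a square integrable part and an integrable part, an idea familiar from \citet{JS89}.

\section{Definitions \& Notation}

Write $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are absolute unless stated otherwise. The trace, Hilbert--Schmidt and operator norms are $\tn{\cdot}$, $\hs{\cdot}$ and $\on{\cdot}$. The semidefinite order is $\preceq$, and $(x\otimes y)z=\ip yzx$. We write $A+t$ for $A+tI$. Negative powers of a positive operator are taken on the orthogonal complement of its kernel. For a positive compact $A$, $P_\ell(A)$ projects onto its top $\ell$ eigenvectors, with ties broken measurably, and $[A]_\ell=P_\ell(A)A$. If $\ell$ exceeds the dimension, $P_\ell(A)=I$.

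Throughout, $0<s\le1$ and $p:=1-s/2$. For positive trace-class $A,B$ set
\[
D_s(A,B):=\hs{A^p-B^p}^2 .
\]
If $(a_i,e_i)$ and $(b_j,e'_j)$ are complete orthonormal eigensystems of $A$ and $B$, then
\begin{equation}\label{eq:double}
\hs{f(A)-f(B)}^2=\sum_{i,j}\big(f(a_i)-f(b_j)\big)^2\ip{e_i}{e'_j}^2 .
\end{equation}
We often combine this with the elementary bounds
\begin{equation}\label{eq:scalar}
\tfrac14(a-b)^2(a\vee b)^{-s}\le(a^p-b^p)^2\le(a-b)^2(a\vee b)^{-s},\qquad a,b\ge0 .
\end{equation}

\section{Approximate Kernel PCA and its Reconstruction Error}

We work under the following assumptions.
\begin{itemize}
\item[$(A_1)$] $\Pb$ is a Borel probability measure on a second countable space $\X$, and $k$ is a bounded continuous positive definite kernel. With $\bar k(\cdot,x)=k(\cdot,x)-\E k(\cdot,X)$, the operator $\Sigma=\E[\bar k(\cdot,X)\otimes\bar k(\cdot,X)]$ has $\lambda_2>0$.
\item[$(A_2)$] $\vp$ is jointly measurable and \eqref{eq:rep} holds.
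\end{itemize}
A pair $(\vp,\Lambda)$ satisfying $(A_2)$ is a \emph{feature law} for $k$. It is \emph{$\kappa$-bounded} if $\vp^2\le\kappa$, as assumed by \citet{SS22}. A kernel has many feature laws. For example, importance sampling with a positive density $w$ turns $(\vp,\Lambda)$ into $(\vp/\sqrt w,w\Lambda)$.

Let $\mu_m$ and $\Sigma_m$ be the mean and covariance matrix of $\Phi_m(X)$ given the features. Let $\widehat\mu_m$ and $\sigh_m$ be the sample mean and unbiased sample covariance computed from $X_1,\dots,X_n\sim\Pb$, drawn independently of each other and of the features. Put $\xi=\vp(\cdot,\theta)-\int\vp(x,\theta)\,d\Pb(x)$ with $\theta\sim\Lambda$, and let $\xi_i$ correspond to $\theta_i$. The inclusion and approximation operators are
\[
\id:\Hk\to\lp,\quad f\mapsto f-\int f\,d\Pb,\qquad\quad \A:\R^m\to\lp,\quad c\mapsto\frac1{\sqrt m}\sum_{i=1}^mc_i\xi_i .
\]
They satisfy $\id^*\id=\Sigma$, $\A^*\A=\Sigma_m$, and
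\[
T:=\id\id^*=\E[\xi\otimes\xi],\qquad T_m:=\A\A^*=\frac1m\sum_{i=1}^m\xi_i\otimes\xi_i .
\]
Thus $T$ has eigenvalues $\lambda_i$, and we call the corresponding orthonormal eigenvectors $f_i$. Almost surely $\xi\in\overline{\mathrm{Ran}}\,T$. The eigenvalues of $T_m$ are denoted $\lambda_{m,i}$. The mean leverage score is the effective dimension, $\E L_t=\N(t):=\sum_i\lambda_i/(\lambda_i+t)$.

The reconstruction error of RF-KPCA \citep[Section 4.4]{SS22} is
\[
\Rp:=\E_X\big\|T^{-s/2}\id\bar k(\cdot,X)-T_m^{-s/2}\A P_\ell(\Sigma_m)\big(\Phi_m(X)-\mu_m\big)\big\|_{\lp}^2 .
\]
The error $\Rn$ of RF-EKPCA has $(\sigh_m,\widehat\mu_m)$ in place of $(\Sigma_m,\mu_m)$. Both are random variables. The next result, proved in Section~\ref{pf:form}, expresses the first as a distance between operators.

\begin{proposition}\label{pro:form}
Under $(A_1)$ and $(A_2)$, $\Rp=D_s([T_m]_\ell,T)$. Both $\Rp$ and $\Rn$ are at least $\Rk$.
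\end{proposition}

\begin{remark}
By an inequality of \citet{AY81}, $D_1$ lies between one and two times the squared Bures--Wasserstein distance. So for $s=1$ and infinite-dimensional $\Hk$, $\Rp$ is within a factor $2$ of the $\Hk$-norm error in reconstructing $\bar k(\cdot,X)$ from the $\ell$ approximate components, under the most favorable isometric embedding of $\R^m$ in $\Hk$.
\end{remark}

\section{Computational vs.\ Statistical Trade-off}

From now on $\ell\ge1$, $m\ge2$ and $n\ge4$.

\subsection{The error of a given feature law}\label{sec:exact}
Two auxiliary quantities appear in the hypotheses. The first measures the regularity of the tail of the spectrum:
\[
\Gamma_{\ell,1}:=\sum_{i>\ell}\lambda_i,\qquad \Gamma_{\ell,s}:=\min_{0\le j<\ell}\,(\ell-j)^{s-1}\Big(\sum_{i>j}\lambda_i\Big)^{2-s}\quad(s<1).
\]
The second, evaluated at $m=n$, will control the sampling error:
\[
\Pup_{m,s}:=\frac\kappa m\sum_i\lambda_i\Big(\lambda_i\vee\frac\kappa m\Big)^{-s}.
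\]
Our main result is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Assume $(A_1)$ and $(A_2)$. Let $\Psi_{m,s}$ be as in \eqref{eq:psi}, $r=(\lambda_2/\lambda_1)^{2-s}$ and $K\ge1$.

\noindent(i) $r\,\Psi_{m,s}\lesssim\E D_s(T_m,T)\lesssim\Psi_{m,s}$.

\noindent(ii) If $\Gamma_{\ell,s}\le K\Rk$, which for $s=1$ always holds with $K=1$, then
\[
\Rk+\frac rK\Psi_{m,s}\lesssim\E\Rp\lesssim\Rk+\Psi_{m,s}.
\]
The upper bound does not need the condition on $\Gamma_{\ell,s}$.

\noindent(iii) If the law is $\kappa$-bounded and $\Gamma_{\ell,s}+\Pup_{n,s}+\kappa^{2-s}/n\le K\Rk$, then
\[
\Rk+\frac rK\Psi_{m,s}\lesssim\E\Rn\lesssim K\Rk+\Psi_{m,s}.
\]

\noindent(iv) Let the law be $\kappa$-bounded and $0<\delta<1$. Let $R$ denote $\Rp$ under the hypothesis of (ii), or $\Rn$ under that of (iii). There are $c,C,m_0>0$, depending only on $\delta,s,\kappa,K,\lambda_1,\lambda_2$, such that for $m\ge m_0$, with probability at least $1-\delta$,
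\[
c\,(\Rk+\Psi_{m,s})\le R\le C\,(\Rk+\Psi_{m,s}).
\]
\end{theorem}

\begin{remark}
(i) The proof of part (i) uses only that $\xi$ is a random vector in a separable Hilbert space with $\E\|\xi\|^2<\infty$, so it is a result about arbitrary sample covariance operators. Some factor like $r$ is needed, since $T_m=T$ when $\xi$ is deterministic.

(ii) For $s<1$, the condition $\Gamma_{\ell,s}\le K\Rk$ holds with $K$ independent of $\ell$ under polynomial decay (take $j=\lfloor\ell/2\rfloor$) and under exponential decay (take $j=\ell-1$). These are the two cases studied by \citet{SS22}.

(iii) Say that RF-KPCA \emph{matches} KPCA along a sequence $m=m(\ell)$ if $\E\Rp=O(\Rk)$. Under the condition in part (ii), this happens if and only if $\Psi_{m,s}=O(\Rk)$.
\end{remark}

\subsection{The best and the worst feature laws}\label{sec:extreme}
Fix $k$ and $\Pb$, let the feature law vary, and define
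\[
\Plo_{m,s}:=\frac sm\int_0^\infty(\N(t)\wedge m)^2\,t^{1-s}\,dt .
\]
The function $x\mapsto(x\wedge m)^2$ is not convex, and at a single $t$ the quantity $\E(L_t\wedge m)^2$ can be far below $(\N(t)\wedge m)^2$. The next theorem, proved in Section~\ref{pf:extreme}, shows that any such gain is lost on integrating over $t$.

\begin{theorem}\label{thm:extreme}
Assume $(A_1)$.

\noindent(i) Every feature law for $k$ has $\Psi_{m,s}\ge\frac18\Plo_{m,s}$, and there is one with $\Psi_{m,s}=\Plo_{m,s}$ for all $m$ and $s$.

\noindent(ii) $\Plo_{m,1}\asymp\sum_i(\frac im\wedge1)\lambda_i$. Consequently, for $\ell\le m$, the infimum over all feature laws for $k$ satisfies
\[
\sum_{i>\ell}\lambda_i+\frac{\lambda_2}{\lambda_1}\cdot\frac1m\sum_{i\le\ell}i\lambda_i\;\lesssim\;\inf_{(\vp,\Lambda)}\E R_{\Sigma_m,\ell,1}\;\lesssim\;\sum_{i>\ell}\lambda_i+\frac1m\sum_{i\le\ell}i\lambda_i .
\]

\noindent(iii) If $\|\xi\|^2\le\kappa$ a.s., then $\Psi_{m,s}\le4\Pup_{m,s}$. For every $\kappa>\tr\Sigma$, some feature law for $k$ has $\|\xi\|^2\le\kappa$ and $\Psi_{m,s}\ge\frac14\Pup_{m,s}$ for all $m$ and $s$.
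\end{theorem}

To state rates, let $\eta_m(x)$ equal $1/m$ if $x>1$, $(\log m)/m$ if $x=1$, and $m^{-x}$ if $0<x<1$. In the rest of this section and in Sections~\ref{pf:poly} and \ref{pf:fourier}, constants may depend on $s,\kappa,k,\Pb$, but not on $\ell,m,n$. The following corollary is proved in Section~\ref{pf:poly}.

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Assume $(A_1)$ and $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. Put $\beta=\alpha(2-s)-1$, so that $\Rk\asymp\ell^{-\beta}$.

\noindent(i) Uniformly over all feature laws, $\E\Rp\gtrsim\ell^{-\beta}+\eta_m(\beta)$, and some law attains this order.

\noindent(ii) Uniformly over all $\kappa$-bounded laws, $\E\Rp\lesssim\ell^{-\beta}+\eta_m(\beta/\alpha)$.

\noindent(iii) Let $\beta\ne1$. Every feature law attains the order in (i) after importance sampling with
\[
w=\frac12+\frac{W}{2\,\E W},\qquad W=\int_{m^{-\alpha}}^\infty L_t\,t^{-s/2}\,dt .
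\]
If the original law is $\kappa$-bounded, the new one is $2\kappa$-bounded.

\noindent For $\kappa$-bounded laws, these bounds also hold for $\Rn$ whenever $\eta_n(\beta/\alpha)\lesssim\ell^{-\beta}$, and they hold in probability in the sense of Theorem~\ref{thm:main}(iv).
\end{corollary}

\subsection{Random Fourier features}\label{sec:fourier}
Let $k(x,y)=\int\cos\ip\omega{x-y}\,\rho(\omega)\,d\omega$ on $\R^d$, where $\rho$ is a symmetric probability density. The standard Fourier features are $\vp(x,(\omega,b))=\sqrt2\cos(\ip\omega x+b)$, with $\omega\sim\rho$ and $b$ independent and uniform on $[0,2\pi]$. They are $2$-bounded. The next result, proved in Section~\ref{pf:fourier}, shows that they realize both extremes of Theorem~\ref{thm:extreme}.

\begin{theorem}\label{thm:fourier}
Assume $(A_1)$, let $\Pb$ have compact support, and use the standard Fourier features.

\noindent(i) Suppose $\rho(\omega)\asymp(1+\|\omega\|)^{-\alpha d}$ with $\alpha>1$, as for the Mat\'ern kernel of smoothness $d(\alpha-1)/2$. Suppose $\Pb$ has a density that is bounded away from zero on some ball. Then $\lambda_i\asymp i^{-\alpha}$ and
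\[
\E\Rp\asymp\ell^{-\beta}+\eta_m(\beta/\alpha),\qquad\beta=\alpha(2-s)-1 .
\]
The same holds in probability, and for $\Rn$ whenever $\eta_n(\beta/\alpha)\lesssim\ell^{-\beta}$.

\noindent(ii) If $k$ is a Gaussian kernel, then $\Psi_{m,s}\asymp1/m$, which is the smallest order possible for any feature law. In particular $\E R_{\Sigma_m,\ell,1}\asymp\sum_{i>\ell}\lambda_i+1/m$.
\end{theorem}

\begin{remark}
(i) In the setting of Theorem~\ref{thm:fourier}(i), the number of features that is necessary and sufficient to match KPCA has the following order, for $0<s\le1$.
\begin{center}
\begin{tabular}{c|c|c}
 & best feature law & standard Fourier features\\\hline
$s<1-1/\alpha$ & $\ell^\beta$ & $\ell^\beta$\\
$s=1-1/\alpha$ & $\ell^\alpha$ & $\ell^\alpha\log\ell$\\
$1-1/\alpha<s<2-2/\alpha$ & $\ell^\beta$ & $\ell^\alpha$\\
$s=2-2/\alpha$ & $\ell\log\ell$ & $\ell^\alpha$\\
$s>2-2/\alpha$ & $\ell$ & $\ell^\alpha$
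\end{tabular}
\end{center}
In the first row no change of features helps, not even leverage score sampling. In the last three rows a good choice saves a power of $\ell$.

(ii) Count operations as \citet{SS22} do: $m^2n$ for RF-EKPCA and $n^2\ell$ for EKPCA. With $m\asymp\ell^\gamma$, RF-EKPCA is cheaper by an unbounded factor exactly when $\ell^{2\gamma-1}=o(n)$. Take $s=1$, where our condition on $n$ reads $\ell\lesssim n^{1/\alpha}$. Standard Fourier features then save computation at no statistical cost if and only if $\ell=o(n^{1/(2\alpha-1)})$. For $\alpha>2$, the best $\kappa$-bounded laws (with $\kappa\ge4$ fixed) do so if and only if $\ell=o(n^{1/(2\alpha-3)})$. This covers the whole range when $\alpha<3$, and misses part of it when $\alpha>3$, even if the cost of designing the law is ignored.
\end{remark}

\section{Discussion}

At $s=0$, the variance $\E\hs{T_m-T}^2$ depends on the feature law only through $\E\|\xi\|^4$. In stronger norms the error depends on the leverage scores at all scales, through $\Psi_{m,s}$. This is why two representations of one kernel can need different powers of $\ell$ features, and why the $O(1/m)$ bound of \citet{SS22} extends only part of the way to the RKHS norm.

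The results have three limits. (i) The lower bounds concern PCA on i.i.d.\ features. They do not cover deterministic features, or weights fitted after sampling. (ii) For $s<1$, discarding all but $\ell$ components can remove much of the sampling noise when the spectrum has long flat stretches. The condition on $\Gamma_{\ell,s}$ excludes this, and without it we have only the upper bound. (iii) The additivity theorem stops at $s=1$. To see this, let $0<p<\frac12$ and let the scalar $Y_i$ equal $1/(m\epsilon)$ with probability $\epsilon$ and $0$ otherwise. As $\epsilon\to0$, $\E(S^p-1)^2\to1$, while $\sum_i\E(\E[S|Y_i]^p-1)^2\to m(1-(1-\frac1m)^p)^2\le\frac1m$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:form}}\label{pf:form}
The singular value decomposition of $\id$ gives $T^{-s/2}\id\bar k(\cdot,x)=\sum_i\lambda_i^pf_i(x)f_i$, which is the integral kernel of $T^p$. For any linear $C:\R^m\to\lp$, the map $x\mapsto C(\Phi_m(x)-\mu_m)$ is the integral kernel of $C\A^*$. Both kernels have mean zero in $x$. Put $B=T_m^{-s/2}\A$. Then, for any matrix $P$ and vector $\mu$,
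\begin{equation}\label{eq:form}
\E_X\big\|T^{-s/2}\id\bar k(\cdot,X)-BP(\Phi_m(X)-\mu)\big\|^2=\hs{T^p-BP\A^*}^2+\|BP(\mu_m-\mu)\|^2 .
\end{equation}
The singular value decomposition of $\A$ gives $BP_\ell(\Sigma_m)\A^*=[T_m]_\ell^p$, which proves the identity. If $P$ has rank at most $\ell$, the right side of \eqref{eq:form} is at least $\sum_{i>\ell}\lambda_i^{2p}$ by the Eckart--Young theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Write $D=D_s(T_m,T)$ and $\Psi=\Psi_{m,s}$. If $\E\|\xi\|^{4-2s}=\infty$, then $\E D$ and $\E\Rp$ are infinite because $\lambda_{m,1}\ge\|\xi_1\|^2/m$, and $\Psi$ is infinite by Lemma~\ref{lem:one}. So assume that this moment is finite.

\noindent\emph{(i)} Project $\xi$ onto the span of $f_1,\dots,f_N$ and let $N\to\infty$. Then $\Psi$ converges by monotone convergence, and $\E D$ converges by the first step in the proof of Theorem~\ref{thm:add}. We may therefore assume that the dimension is finite and $T\succ0$.

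Let $c=1-\frac1m$ and $S_1=cT+\frac1m\xi\otimes\xi$. Theorem~\ref{thm:add}(i) gives
\[
\E D\asymp\Delta:=m\,\E D_s(S_1,T).
\]
Since $S_1=c\,(T+\frac1{m-1}\xi\otimes\xi)$ and $c\ge\frac12$, Lemma~\ref{lem:one} gives $m\,\E D_s(S_1,cT)\asymp\Psi$. Also $mD_s(cT,T)\le\frac1m\tr T^{2-s}$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\Delta\lesssim\Psi+\tfrac1m\tr T^{2-s},\qquad\Psi\lesssim\Delta+\tfrac1m\tr T^{2-s}.
\end{equation}
It remains to absorb the last term in each bound.

Let $y=\|\xi\|^2$ and $\tau=\E y=\tr T$. For $t\ge\tau+y$ we have $L_t\wedge m\ge y/(2t)$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:base}
m\Psi\ge\frac14\,\E\frac{y^2}{(\tau+y)^s}\ge\frac{\tau^2}{4\,\E(\tau+y)^s}\ge\frac{\tau^{2-s}}8\ge\frac{\tr T^{2-s}}8 .
\end{equation}
Hence $\Delta\lesssim\Psi$.

Next let $Q$ project onto $\xi^\perp$ and put $C=QTQ$. Then $Q(S_1-T)Q=-C/m$ and $Q(S_1+T)Q\preceq2C$. Taking $Z=-\frac1mC(2C+u)^{-1}$ in \eqref{eq:chi} gives $\chi^u(S_1)\ge m^{-2}\tr[C^2(2C+u)^{-1}]$. Integrate over $u$, and use Lemma~\ref{lem:chi}(ii) and the interlacing of the eigenvalues of $C$ and $T$:
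\[
\Delta\ge\frac{\E\tr C^{2-s}}{8m}\ge\frac1{8m}\sum_{i\ge2}\lambda_i^{2-s}\ge\frac r{16m}\tr T^{2-s}.
\]
With \eqref{eq:tri}, this gives $r\Psi\lesssim\Delta$.

\noindent\emph{(ii)} Let $V=\sum_{i>\ell}\lambda_{m,i}^{2-s}=D_s(T_m,[T_m]_\ell)$. Proposition~\ref{pro:form} gives
\begin{equation}\label{eq:popcmp}
\big|\sqrt{\Rp}-\sqrt D\big|\le\sqrt V .
\end{equation}
By the Eckart--Young theorem, $\sqrt V\le\hs{T_m^p-[T]_\ell^p}\le\sqrt D+\sqrt{\Rk}$, and the upper bound follows from (i). By Lemma~\ref{lem:tail} and Proposition~\ref{pro:form}, $\E V\le K\Rk\le K\,\E\Rp$. So \eqref{eq:popcmp} gives $\E D\le(2+2K)\,\E\Rp$. The lower bound follows from (i) and $\Rp\ge\Rk$.

\noindent\emph{(iii)} Put $P=P_\ell(\sigh_m)$ and $Q=I-P$. Since $B\A^*=T_m^p$, \eqref{eq:form} and the triangle inequality give
\begin{equation}\label{eq:empcmp}
\big|\sqrt{\Rn}-\sqrt D\big|\le\sqrt{\mathcal E},\qquad\mathcal E:=\hs{BQ\A^*}^2+\|BP(\mu_m-\widehat\mu_m)\|^2 .
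\end{equation}
We have $B^*B\preceq\Sigma_m^{1-s}\preceq\kappa^{1-s}$, so the second term of $\mathcal E$ has mean at most $\kappa^{2-s}/n$. For the first term, work in an eigenbasis of $\Sigma_m$ and use $a^{1-s}b+b^{1-s}a\le a^{2-s}+b^{2-s}$:
\[
\hs{BQ\A^*}^2\le\sum_{i,j}\lambda_{m,i}^{1-s}\lambda_{m,j}Q_{ij}^2\le\sum_{i,j}\lambda_{m,j}^{2-s}Q_{ij}^2=\hs{Q\Sigma_m^p}^2 .
\]
Let $\widehat D=D_s(\sigh_m,\Sigma_m)$. Since $Q$ minimizes $\hs{Q\sigh_m^p}$ among projections of its rank,
\[
\hs{Q\Sigma_m^p}\le\hs{(I-P_\ell(\Sigma_m))\sigh_m^p}+\widehat D^{1/2}\le V^{1/2}+2\widehat D^{1/2}.
\]
To bound $\widehat D$, condition on the features and restrict to the range of $\Sigma_m$. Let $N=\lfloor n/2\rfloor$ and $\zeta_j=(\Phi_m(X_{2j-1})-\Phi_m(X_{2j}))/\sqrt2$. These vectors are i.i.d., with $\E[\zeta_j\otimes\zeta_j]=\Sigma_m$ and $\|\zeta_j\|^2\le2\kappa$. The matrix $\sigh_m$ is the average of $\frac1N\sum_{j\le N}\zeta_j\otimes\zeta_j$ over all permutations of the sample. By Lemma~\ref{lem:chi}(ii), $D_s(\cdot,\Sigma_m)$ is equivalent to a convex function, so averaging increases its expectation by at most a constant factor. The upper bounds in (i) and in Theorem~\ref{thm:extreme}(iii) hold for any random vector, and the proof of the latter does not use the present theorem. Together they give
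\[
\E[\widehat D\,|\,\theta_1,\dots,\theta_m]\lesssim\frac\kappa n\tr f(\Sigma_m)=\frac\kappa n\tr f(T_m),\qquad f(x):=x\Big(x\vee\frac\kappa n\Big)^{-s}.
\]
The function $f$ is concave, so $\E\tr f(T_m)\le\sum_j\E f(\ip{f_j}{T_mf_j})\le\sum_jf(\lambda_j)$. Thus $\E\widehat D\lesssim\Pup_{n,s}$, and Lemma~\ref{lem:tail} yields $\E\mathcal E\lesssim K\Rk$. Both bounds now follow from \eqref{eq:empcmp}, part (i) and $\Rn\ge\Rk$.

\noindent\emph{(iv)} The upper bound is Markov's inequality. That inequality also shows that $V$ (respectively $\mathcal E$) is $\lesssim K\Rk/\delta\le KR/\delta$ with probability at least $1-\delta$. In view of \eqref{eq:popcmp}, \eqref{eq:empcmp} and (i), and after rescaling $\delta$, it suffices to show that $D\ge c\,\E D$ with probability at least $1-\delta$.

Let $M=1152\kappa^{2-s}/\delta$. If $m\,\E D\ge M$, the claim is Theorem~\ref{thm:add}(ii). Otherwise put $z_j=\ip\xi{f_j}$. Then
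\[
\sum_{i,j\le2}\Var(z_iz_j)=\E(z_1^2+z_2^2)^2-\lambda_1^2-\lambda_2^2\ge2\lambda_1\lambda_2 ,
\]
so some product $z_iz_j$ has variance at least $\lambda_1\lambda_2/2$. This product is bounded by $\kappa$. By \eqref{eq:double} and \eqref{eq:scalar}, $\ip{f_i}{(T_m-T)f_j}^2\le\hs{T_m-T}^2\le4\kappa^sD$. The Berry--Esseen theorem therefore gives
\[
\Pr(mD\le\epsilon^2)\lesssim(\kappa^{s/2}\epsilon+\kappa m^{-1/2})/\sqrt{\lambda_1\lambda_2}.
\]
Choose $\epsilon$ and $m_0$ so that this probability is at most $\delta$. Outside this event, $D>\epsilon^2/m>(\epsilon^2/M)\,\E D$.\qed

\subsection{Proof of Theorem~\ref{thm:extreme}}\label{pf:extreme}
\emph{(i)} Put $q=2-s\ge1$, $g(t)=L_t/m$, $h=\E g=\N/m$, and $F(g)=\int_0^\infty(g\wedge1)^2\,d(t^q)$. We must show that $F(h)\le8\,\E F(g)$. The functions $g$ and $h$ are continuous and nonincreasing, $tg(t)$ is nondecreasing, and $-th'\le h$. Also $h=O(1/t)$, so $F(h)<\infty$.

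Let $t_0=\inf\{t>0:h(t)\le1\}$ and $t_1=\inf\{t>0:g(t)\le1\}$. Integration by parts gives
\[
F(h)=t_0^q+\int_{t_0}^\infty h^2\,d(t^q)=2\int_{t_0}^\infty h\,(-h')\,t^q\,dt=2\,\E\int_{t_0}^\infty g\,(-h')\,t^q\,dt .
\]
Split the last integral at $t_1$. For $t<t_1$ we have $g(t)t^q\le g(t_1)t_1^q=t_1^q\le F(g)$, and $\int_{t_0}^\infty(-h')\,dt\le1$. So this part is at most $F(g)$. For $t>t_0\vee t_1$ we have $g,h\le1$, so the other part is at most $\int(g\wedge1)(h\wedge1)t^{q-1}dt\le\sqrt{F(g)F(h)}$. Therefore
\[
F(h)\le2\,\E F(g)+2\,\E\sqrt{F(g)F(h)}\le4\,\E F(g)+\tfrac12F(h),
\]
as required.

For attainment, let $(\phi_j)$ be an orthonormal basis of $\Hk$ consisting of eigenvectors of $\Sigma$. Let $\theta=(\varepsilon_j)$ be a sequence of independent uniform signs, and set $\vp(x,\theta)=\sum_j\varepsilon_j\phi_j(x)$. For each $x$ the series converges a.s.\ and in $L^2(\Lambda)$, and \eqref{eq:rep} holds because $k(x,y)=\sum_j\phi_j(x)\phi_j(y)$. Here $\xi=\sum_j\varepsilon_j\id\phi_j$, so $\ip\xi{f_i}^2=\lambda_i$ for all $i$. Hence $L_t=\N(t)$ a.s.

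\noindent\emph{(ii)} Let $\nu(t)=\#\{i\le m:\lambda_i\ge t\}$ and $\sigma=\sum_{i>m}\lambda_i$, and set
\[
H:=\frac1m\int_0^\infty\nu^2\,dt=\frac1m\sum_{i\le m}(2i-1)\lambda_i\ge m\lambda_m .
\]
We show that $\Plo_{m,1}\asymp H+\sigma$. Since $\N\wedge m\ge\nu/2$, we have $\Plo_{m,1}\ge H/4$. If $\sigma>H$, then $\sigma/m>\lambda_m$, so $\N(\sigma/m)\ge m/2$ and $\Plo_{m,1}\ge\sigma/4$. In the other direction,
\[
\N(t)\wedge m\le\int_0^\infty\frac{\nu(tx)}{(1+x)^2}\,dx+\Big(\frac\sigma t\wedge m\Big).
\]
By Minkowski's inequality, the first term has $L^2(dt)$ norm at most $\sqrt{mH}\int_0^\infty x^{-1/2}(1+x)^{-2}dx$. The second has squared norm $2m\sigma$. This proves the first claim. The second follows from it, part (i) and Theorem~\ref{thm:main}(ii).

\noindent\emph{(iii)} Put $\epsilon=\kappa/m$ and $v_j=\ip\xi{f_j}^2/m$, so that $\sum_jv_j\le\epsilon$. Write $g=g_1+g_2$, where $g_1=\sum_{\lambda_j\ge\epsilon}v_j/(\lambda_j+t)$. By the Cauchy--Schwarz inequality, $g_1^2\le\epsilon\sum_{\lambda_j\ge\epsilon}v_j(\lambda_j+t)^{-2}$. Also $g_2\le v/t$, where $v=\sum_{\lambda_j<\epsilon}v_j\le\epsilon$. For any $a>0$,
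\begin{equation}\label{eq:int}
s\int_0^\infty(a\vee t)^{-2}t^{1-s}dt=\frac{2}{2-s}\,a^{-s}\le2a^{-s}.
\end{equation}
Using $(g\wedge1)^2\le2g_1^2+2(g_2\wedge1)^2$, we obtain
\[
s\int_0^\infty(g\wedge1)^2t^{1-s}dt\le4\epsilon\sum_{\lambda_j\ge\epsilon}v_j\lambda_j^{-s}+4v^{2-s}\le4\epsilon\sum_jv_j(\lambda_j\vee\epsilon)^{-s}.
\]
Since $m\,\E v_j=\lambda_j$, this gives $\Psi_{m,s}\le4\Pup_{m,s}$.

For attainment, take the feature $\phi_j/\sqrt{\pi_j}$ with probability $\pi_j>0$. If $\phi_j$ has eigenvalue $\lambda>0$, set $\pi_j=\lambda/\kappa$. Spread the remaining mass over the basis vectors in $\ker\Sigma$ and the zero feature. This is a feature law with $\|\xi\|^2\le\kappa$. For each $i$, with probability $\lambda_i/\kappa$ we have $\xi=\pm\sqrt\kappa f_i$ and $L_t=\kappa/(\lambda_i+t)$. Then $L_t\wedge m\ge\kappa/(2t)$ for $t\ge\lambda_i\vee\epsilon$. Integrating over this range gives $\Psi_{m,s}\ge\frac14\Pup_{m,s}$.\qed

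\subsection{Proof of Corollary~\ref{cor:poly}}\label{pf:poly}
Comparison with integrals gives $\Gamma_{\ell,s}\lesssim\ell^{-\beta}\asymp\Rk$. It also gives $\N(t)\asymp t^{-1/\alpha}$ for $t\le1$ and $\N(t)\asymp1/t$ for $t\ge1$. Hence
\[
\Plo_{m,s}\asymp m^{-\beta}+\frac1m\int_{m^{-\alpha}}^1t^{\frac{\beta-1}\alpha-1}dt+\frac1m\asymp\eta_m(\beta),\qquad
\Pup_{m,s}\asymp\frac1m\sum_{i\le m^{1/\alpha}}i^{\alpha-\beta-1}+m^{-\beta/\alpha}\asymp\eta_m(\beta/\alpha).
\]
Parts (i) and (ii) and the final assertion follow from Theorems~\ref{thm:main} and \ref{thm:extreme}.

For (iii), let $t_0=m^{-\alpha}$. Since $L_t$ is nonincreasing, for $t\ge2t_0$ we have $W\ge\int_{t/2}^tL_uu^{-s/2}du\ge\frac12L_tt^{1-s/2}$. Therefore $\int_{2t_0}^\infty L_t^2t^{1-s}dt\le2W^2$. The new law has leverage scores $L_t/w$. With expectations taken under the original law, its value of $\Psi_{m,s}$ is
\[
\frac sm\int_0^\infty\E\Big[w\Big(\frac{L_t}w\wedge m\Big)^2\Big]t^{1-s}dt\le m(2t_0)^{2-s}+\frac1m\E\frac{2W^2}w\le4m^{-\beta}+\frac4m(\E W)^2 .
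\]
Finally, $\E W\asymp1+\int_{t_0}^1t^{\frac{\beta-1}{2\alpha}-1}dt$, so $(\E W)^2\asymp m\,\eta_m(\beta)$ when $\beta\ne1$. The new law is $2\kappa$-bounded because $w\ge\frac12$.\qed

\subsection{Proof of Theorem~\ref{thm:fourier}}\label{pf:fourier}
\emph{(i)} We first show that, for some $\omega_0\ge1$ and all $t>0$,
\begin{equation}\label{eq:lev}
\frac{\mathbf 1\{\|\omega\|\ge\omega_0\}}{\rho(\omega)+t}\lesssim L_t\lesssim\frac1{\rho(\omega)+t}.
\end{equation}
Let $\varpi$ be the density of $\Pb$. For $g\in\lp$ put $h=(g-\int g\,d\Pb)\varpi$ and $\widehat h(\omega)=\int e^{\mathrm i\ip\omega x}h(x)\,dx$. Then
\[
\ip\xi g=\sqrt2\,\mathrm{Re}\big(e^{\mathrm ib}\widehat h(\omega)\big),\qquad\ip g{Tg}=\int|\widehat h|^2\rho,\qquad L_t=\sup_{g\ne0}\frac{\ip\xi g^2}{\ip g{Tg}+t\|g\|^2}.
\]
The assumption on $\rho$ implies, for either sign,
\begin{equation}\label{eq:peetre}
\rho(\omega')\lesssim\rho(\omega)(1+\|\omega'\pm\omega\|)^{\alpha d}\qquad\text{for all }\omega,\omega'.
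\end{equation}
Take $\psi_0\in C_c^\infty$ equal to $1$ on the support of $\Pb$. Then $\widehat h=(2\pi)^{-d}\,\widehat h*\widehat\psi_0$. By the Cauchy--Schwarz inequality and \eqref{eq:peetre},
\[
|\widehat h(\omega)|^2\lesssim\ip g{Tg}\int\frac{|\widehat\psi_0(\omega-\omega')|^2}{\rho(\omega')}\,d\omega'\lesssim\frac{\ip g{Tg}}{\rho(\omega)}.
\]
Together with $L_t\le2/t$, this proves the upper bound in \eqref{eq:lev}.

For the lower bound, take a nonnegative $\psi\in C_c^\infty$ with integral $1$, supported in the ball on which $\varpi$ is bounded below. Write $\vp=\vp(\cdot,(\omega,b))$ and $c=\int\psi\vp\,dx$, so that $|c|\le\sqrt2|\widehat\psi(\omega)|$. Let $g=\psi(\vp-c)/\varpi$ on the ball and $g=0$ elsewhere. Then $\int g\,d\Pb=0$, $h=\psi(\vp-c)$ and $\|g\|\lesssim1$. Moreover
\[
\ip\xi g=\int\psi\vp^2dx-c^2\ge1-|\widehat\psi(2\omega)|-c^2\ge\tfrac12
\]
once $\|\omega\|\ge\omega_0$. Also $|\widehat h(\omega')|\le|\widehat\psi(\omega'+\omega)|+|\widehat\psi(\omega'-\omega)|+|c|$. Since $\widehat\psi$ decays faster than any power, \eqref{eq:peetre} gives $\ip g{Tg}\lesssim\rho(\omega)$. This proves \eqref{eq:lev}.

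The eigenvalue decay is classical \citep{W63}, and can be read off from \eqref{eq:lev} as follows. Taking expectations gives $\N(t)\asymp t^{-1/\alpha}$ for $t\le1$. Since $\N(\lambda_i)\ge i/2$, we get $\lambda_i\lesssim i^{-\alpha}$. Consequently
\[
\N(t)\le i+t^{-1}\sum_{j>i}(\lambda_i\wedge Cj^{-\alpha})\le i+C'\lambda_i^{1-1/\alpha}/t .
\]
Choosing $t\asymp i^{-\alpha}$ small enough that $\N(t)\ge2i$ gives $\lambda_i\gtrsim i^{-\alpha}$.

Theorem~\ref{thm:extreme}(iii) and Section~\ref{pf:poly} now give $\Psi_{m,s}\lesssim\eta_m(\beta/\alpha)$. By \eqref{eq:lev}, $L_t\wedge m\gtrsim1/t$ when $\|\omega\|\ge\omega_0$ and $t\ge\rho(\omega)\vee\frac1m$. Substituting $y=\|\omega\|^d$,
\[
\Psi_{m,s}\gtrsim\frac1m\int_{\|\omega\|\ge\omega_0}\rho\,\Big(\rho\vee\frac1m\Big)^{-s}d\omega\asymp\frac1m\int_{\omega_0^d}^\infty y^{-\alpha}\Big(y^{-\alpha}\vee\frac1m\Big)^{-s}dy\asymp\eta_m(\beta/\alpha).
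\]
Theorem~\ref{thm:main} completes the proof.

\noindent\emph{(ii)} By \eqref{eq:base}, every feature law has $\Psi_{m,s}\gtrsim1/m$. For the upper bound, rescale so that $\omega\sim N(0,I_d)$, and let $\Pb$ be supported in $\{\|x\|\le R_0\}$. In complex $\lp$, let $\zeta$ be the centered version of $e^{\mathrm i\ip\omega\cdot}$. Then $\E[\zeta\otimes\zeta]=T$ and $L_t\le2\|G\|^2$, where $G=(T+t)^{-1/2}\zeta$.

Expand $\zeta=\sum_{j\ge0}\zeta_j$ and $G=\sum_{j\ge0}G_j$ in Hermite polynomials of $\omega$, grouped by total degree $j$. By orthogonality, $\E[\zeta_j\otimes\zeta_j]\preceq T$, and this operator has rank at most $d^j$. Its trace is at most $R_0^{2j}/j!$, because the degree $j$ part of $e^{\mathrm i\ip\omega x}$ has second moment $e^{-\|x\|^2}\|x\|^{2j}/j!$. Hence
\[
\E\|G_j\|^2\le d^j\wedge\frac{R_0^{2j}}{j!\,t}\le d^{3j/4}\Big(\frac{R_0^{2j}}{j!}\Big)^{1/4}t^{-1/4}.
\]
Gaussian hypercontractivity \citep[Chapter 5]{J97} states that $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ for a real polynomial $f$ of degree $j$. Applying it to the real coordinates of $G_j$, with the triangle inequality in $L^2$, gives $(\E\|G_j\|^4)^{1/2}\le3^j\,\E\|G_j\|^2$. Summing the $L^4$ norms over $j$, we obtain $(\E\|G\|^4)^{1/4}\lesssim t^{-1/8}$. Since also $L_t\le2/t$, we have $\E L_t^2\lesssim t^{-1/2}\wedge t^{-2}$. This is integrable against $t^{1-s}dt$, so $\Psi_{m,s}\lesssim1/m$.\qed

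\appendix
\numberwithin{equation}{section}

\section{Technical Results}

The first lemma measures the effect of a single feature.

\begin{appxlem}\label{lem:one}
Let $T$ be positive and trace-class, let $v$ be a vector, and let $g(t)=\ip v{(T+t)^{-1}v}$. Then
\[
D_s(T+v\otimes v,T)\asymp s\int_0^\infty(g(t)\wedge1)^2\,t^{1-s}dt .
\]
\end{appxlem}
\begin{proof}
For $a\ge b\ge0$ with $a>0$,
\[
\frac{a^{-s}}{16}\le s\int_0^\infty\frac{t^{3-s}\,dt}{(a+t)^2(b+t)^2}\le2a^{-s}.
\]
The lower bound comes from the range $t\ge a$, and the upper bound from \eqref{eq:int}. Let $A=T+v\otimes v$. By \eqref{eq:double} and \eqref{eq:scalar},
\[
D_s(A,T)\asymp s\int_0^\infty\hs{(A+t)^{-1}-(T+t)^{-1}}^2\,t^{3-s}dt .
\]
By the Sherman--Morrison formula, the norm in the integrand equals $-g'/(1+g)=-h'$, where $h=\log(1+g)$. So $D_s(A,T)\asymp s\|\psi\|^2$, where $\psi(t)=-th'(t)$ and the norm is that of $L^2(t^{1-s}dt)$.

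Since $-tg'\le g$, we have $\psi\le g\wedge1$. Conversely, $h(t)=\int_1^\infty\psi(tx)\,dx/x$, and Minkowski's inequality gives $\|h\|\le\|\psi\|\int_1^\infty x^{-1-p}dx\le2\|\psi\|$. It remains to note that $h\ge\frac12(g\wedge1)$.
\end{proof}

\begin{appxlem}\label{lem:tail}
For every feature law, $\E\sum_{i>\ell}\lambda_{m,i}^{2-s}\le\Gamma_{\ell,s}$.
\end{appxlem}
\begin{proof}
By Ky Fan's principle, $\sum_{i>j}\lambda_{m,i}\le\tr(QT_m)$ for every orthogonal projection $Q$ whose kernel has dimension at most $j$. Let $Q_j$ project onto $\{f_1,\dots,f_j\}^\perp$. For $s=1$, take $Q=Q_\ell$.

For $s<1$, fix $0\le j<\ell$, put $y_i=\|Q_j\xi_i\|^2/m$, and let $i^*$ index the largest $y_i$. Projecting onto $\{f_1,\dots,f_j,\xi_{i^*}\}^\perp$ gives $U:=\sum_{i>j+1}\lambda_{m,i}\le\sum_iy_i-y_{i^*}$. Hence
\[
U^2\le\Big(\sum_iy_i\Big)^2-y_{i^*}\sum_iy_i\le\sum_{i\ne i'}y_iy_{i'},\qquad\text{so}\qquad\E U^2\le\Big(\sum_{i>j}\lambda_i\Big)^2 .
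\]
Since $\lambda_{m,\ell+1}\le U/(\ell-j)$, we have $\sum_{i>\ell}\lambda_{m,i}^{2-s}\le(\ell-j)^{s-1}U^{2-s}$. Jensen's inequality finishes the proof.
\end{proof}

\section{Sums of Independent Positive Operators}

We first replace $D_s$ by an equivalent convex function. Give the real symmetric matrices the inner product $\ip ZY=\tr(ZY)$. For $M\succ0$, let $J_MZ=\frac12(MZ+ZM)$. Then $\ip Z{J_MZ}=\tr(Z^2M)$, so $J_M$ is positive definite and increases with $M$. In an eigenbasis of $M$ with eigenvalues $\mu_i$, it multiplies entry $(i,j)$ by $(\mu_i+\mu_j)/2$.

Let $\nu_1$ be the point mass at $0$, and for $s<1$ let $d\nu_s(u)=\pi^{-1}\sin(\pi s)u^{-s}du$ on $(0,\infty)$. Then $x^{-s}=\int(x+u)^{-1}d\nu_s(u)$. In particular, $x\mapsto x^{-s}$ reverses the semidefinite order. Fix a matrix $T\succ0$. For $A\succeq0$ and $u\ge0$ define
\begin{align}
\chi^u(A)&:=\ip{A-T}{(J_{A+T}+u)^{-1}(A-T)}=\max_{Z=Z^\top}\big\{2\ip Z{A-T}-\tr[Z^2(A+T+u)]\big\},\label{eq:chi}\\
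\widetilde\chi^u(A)&:=\sum_{i,j}\frac{(a_i-b_j)^2}{a_i+b_j+u}\ip{e_i}{e'_j}^2,\nonumber
\end{align}
where $(a_i,e_i)$ and $(b_j,e'_j)$ are eigensystems of $A$ and $T$. Let $\chi_s$ and $\widetilde\chi_s$ be the integrals of these functions against $\nu_s$. Thus $\chi_s(A)=\ip{A-T}{J_{A+T}^{-s}(A-T)}$.

\begin{appxlem}\label{lem:chi}
(i) The maximizer $Z$ in \eqref{eq:chi} satisfies $\on Z\le1$ and
\[
\chi^u(A)=\ip Z{A-T}=\tr[Z^2(A+T+u)].
\]
(ii) The function $\chi_s$ is convex, and $\frac18D_s(A,T)\le\chi_s(A)\le\widetilde\chi_s(A)\le4D_s(A,T)$.
\end{appxlem}
\begin{proof}
\emph{(i)} The maximizer solves $J_{A+T+u}Z=A-T$, which gives the identities. If $Zv=zv$ with $v\ne0$, then $z\ip v{(A+T+u)v}=\ip v{(A-T)v}$, so $|z|\le1$.

\emph{(ii)} Each $\chi^u$ is a maximum of affine functions of $A$, so $\chi_s$ is convex. With $z_{ij}=\ip{e_i}{Ze'_j}$, the expression maximized in \eqref{eq:chi} equals
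\[
\sum_{i,j}\big[2z_{ij}(a_i-b_j)\ip{e_i}{e'_j}-(a_i+b_j+u)z_{ij}^2\big].
\]
Maximizing over each $z_{ij}$ separately gives $\chi^u\le\widetilde\chi^u$. The bound $\widetilde\chi_s\le4D_s$ follows from \eqref{eq:double} and \eqref{eq:scalar}.

For the first inequality, let $A_x=xA+(1-x)T$ for $0<x<1$, with eigenvalues $\mu_i$. By the Daleckii--Krein formula \citep[Theorem V.3.3]{Bh97}, in an eigenbasis of $A_x$ the derivative $\frac d{dx}A_x^p$ is obtained by multiplying entry $(i,j)$ of $A-T$ by the divided difference $(\mu_i^p-\mu_j^p)/(\mu_i-\mu_j)$. By \eqref{eq:scalar}, the square of this factor is at most $((\mu_i+\mu_j)/2)^{-s}$. Since $A_x\succeq(x\wedge(1-x))(A+T)$,
\[
\hs{\tfrac d{dx}A_x^p}^2\le\ip{A-T}{J_{A_x}^{-s}(A-T)}\le\frac{\chi_s(A)}{x\wedge(1-x)} .
\]
Take square roots and integrate, using $\int_0^1(x\wedge(1-x))^{-1/2}dx=\sqrt8$.
\end{proof}

\begin{appxthm}\label{thm:add}
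Let $Y_1,\dots,Y_m$ be independent random positive trace-class operators on a real separable Hilbert space, with $\E\tn{Y_i}^{2-s}<\infty$. Put $S=\sum_iY_i$, $T=\E S$ and $S_i=\E[S\,|\,Y_i]$.

\noindent(i) We have
\[
\frac1{192}\sum_{i=1}^m\E D_s(S_i,T)\le\E D_s(S,T)\le256\sum_{i=1}^m\E D_s(S_i,T).
\]
(ii) If $\tn{Y_i}\le\kappa/m$ a.s.\ for all $i$, then
\[
\Pr\Big\{D_s(S,T)<\frac1{64}\E D_s(S,T)\Big\}\le\frac{1152\,\kappa^{2-s}}{m\,\E D_s(S,T)} .
\]
\end{appxthm}
\begin{proof}
\emph{Reduction to matrices.} Each $Y_i$ vanishes on $\ker T$ a.s., so we may assume that $T$ is injective. For a positive trace-class $A$, let $A_N=P_N(T)AP_N(T)$. Then $A_N^p\to A^p$ in operator norm, and $\hs{A_N^p}\le\hs{A^p}$ by the min--max principle. These two facts imply convergence in Hilbert--Schmidt norm. So $D_s(A_N,T_N)\to D_s(A,T)$, and the sequence is dominated by $\tn A^{2-s}+\tn T^{2-s}$. Part (i) therefore passes to the limit by dominated convergence, and part (ii) by Fatou's lemma. From now on the dimension is finite and $T\succ0$.

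Let $X_i=Y_i-\E Y_i$. Then $S_i=T+X_i\succeq0$ and $S=T+\sum_iX_i$. In part (i), fix $u\ge0$.

\noindent\emph{(i) Lower bound.} Let $Z_i$ be the maximizer in \eqref{eq:chi} for $A=S_i$. It is a bounded function of $Y_i$. Put
\[
\bar Z_i=\E Z_i,\qquad W_i=Z_i-\bar Z_i,\qquad W=\sum_iW_i,\qquad\sigma=\sum_i\E\chi^u(S_i).
\]
By independence and Lemma~\ref{lem:chi}(i), $\E\ip W{S-T}=\sum_i\E\ip{Z_i}{X_i}=\sigma$. Also $\E[W_iW_j]=0$ for $i\ne j$, and $\E[W_iW_jX_l]=0$ unless $i=j=l$. Hence
\[
\E\tr[W^2(S+T+u)]=\sum_i\E\tr[W_i^2(S_i+T+u)]\le2\sigma+2\sum_i\tr[\bar Z_i^2(2T+u)]\le6\sigma .
\]
The last step uses $\bar Z_i^2\preceq\E Z_i^2$ and $2T+u\preceq2(S_i+T+u)$. Taking $Z=W/6$ in \eqref{eq:chi} gives $\E\chi^u(S)\ge\sigma/3-\sigma/6=\sigma/6$. Integrating against $\nu_s$ and applying Lemma~\ref{lem:chi}(ii) gives the constant $\frac14\cdot\frac16\cdot\frac18=\frac1{192}$.

\noindent\emph{Upper bound.} Let $B=(T+u/2)^{1/2}$ and $E_i=(S_i+u/2)^{1/2}-B$. Then $X_i=BE_i+E_iB+E_i^2$, and $\hs{E_i}^2\le\widetilde\chi^u(S_i)$ by \eqref{eq:double}. Since $\E X_i=0$,
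\[
S-T=BF+FB+G,\qquad F=\sum_i(E_i-\E E_i),\qquad G=\sum_i(E_i^2-\E E_i^2).
\]
Let $Z$ be the maximizer for $A=S$, and write $\chi=\chi^u(S)$. By Lemma~\ref{lem:chi}(i), $\on Z\le1$ and $\hs{ZB}^2\le\chi$. Therefore
\[
\chi=\ip Z{S-T}\le2\sqrt\chi\,\hs F+\tn G,\qquad\text{so}\qquad\chi\le4\hs F^2+2\tn G .
\]
Independence gives $\E\hs F^2\le\sum_i\E\hs{E_i}^2$. The triangle inequality gives $\E\tn G\le2\sum_i\E\hs{E_i}^2$. Thus $\E\chi^u(S)\le8\sum_i\E\widetilde\chi^u(S_i)$. Integrating against $\nu_s$ and applying Lemma~\ref{lem:chi}(ii) gives the constant $8\cdot8\cdot4=256$.

\noindent\emph{(ii)} Let $Z_u$ be the maximizer for $\chi^u(S)$, and put $H=\int(2Z_u-Z_u^2)\,d\nu_s(u)$. The integral converges because $\on{Z_u}\le1\wedge(\kappa/u)$. Let $S^{(i)}$ be $S$ with $Y_i$ replaced by an independent copy $Y_i'$. Using $Z_u$ in \eqref{eq:chi} for $S^{(i)}$ gives
\[
\chi_s(S)-\chi_s(S^{(i)})\le\ip H{Y_i-Y_i'}.
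\]
For positive $Y$ we have $\ip HY^2\le\tr(Y)\tr(H^2Y)$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} now gives
\[
\Var\chi_s(S)\le\sum_i\E\big(\chi_s(S)-\chi_s(S^{(i)})\big)_+^2\le\frac{2\kappa}m\,\E\tr(H^2M),\qquad M:=S+T .
\]
Since $M\preceq2\kappa$, we have $M\preceq\frac{2\kappa}{2\kappa+u}(M+u)$. By Lemma~\ref{lem:chi}(i) and the Cauchy--Schwarz inequality,
\[
\hs{HM^{1/2}}\le3\int\Big(\frac{2\kappa\,\chi^u(S)}{2\kappa+u}\Big)^{1/2}d\nu_s(u)\le3\big((2\kappa)^{1-s}\chi_s(S)\big)^{1/2}.
\]
So $\Var\chi_s(S)\le36\kappa^{2-s}\,\E\chi_s(S)/m$. By Chebyshev's inequality, $\chi_s(S)<\frac12\E\chi_s(S)$ has probability at most $144\kappa^{2-s}/(m\,\E\chi_s(S))$. Lemma~\ref{lem:chi}(ii) turns this into the stated bound.
\end{proof}

\end{document}
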